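\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\newcommand{\E}{\operatorname{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\title{How Long Does the Online EM Algorithm\\ Remember a Hidden State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With step-size $\gamma$, the online EM algorithm for hidden Markov models averages its statistics over a window of about $1/\gamma$ observations. We ask what happens when a hidden state stays away for much longer than this. For a two-state chain in Gaussian noise, and after a correctly labelled start, we show that the unmodified algorithm keeps accurate estimates of both levels and of the noise variance for sojourns up to the \emph{square} of its window. In terms of the switching rate $\epsilon$, the estimates remain accurate if and only if $\gamma^2/\epsilon\to0$, whereas averaging arguments require $\gamma/\epsilon\to0$. At the critical scale we obtain an explicit deterministic limit, which gives the detection delay, the bias left by each switch and the exact threshold beyond which a switch is missed. For step-sizes $n^{-\alpha}$ and sojourns proportional to the elapsed time, the threshold is $\alpha=1/2$. The effect disappears if the estimated transition probabilities are bounded away from zero.

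\medskip
\noindent\textbf{Keywords} Hidden Markov Models, Online EM, Recursive Smoothing, Slow Switching, Stochastic Approximation, Change Detection
\end{abstract}

\section{Introduction}

Many signals described by hidden Markov models (HMMs) stay in one regime for a long time. This appears to be a serious difficulty for online estimation. In the online EM algorithm of \cite{cappe}, which extends those of \cite{md} and \cite{cm}, all sufficient statistics are multiplied by $1-\gamma$ at each step, including those of a state that is not being visited. After a few multiples of $1/\gamma$ observations, almost no weight is left on that state. One would therefore expect that the window $1/\gamma$ must cover many sojourns, that is, $\gamma\ll\epsilon$ for a chain that switches at rate $\epsilon$.

Existing theory says nothing to the contrary. The convergence results of \cite{lcf} for block online EM, and of \cite{tadic} for recursive maximum likelihood, keep the model fixed while the window grows. For linear stochastic approximation with Markovian data, the error bounds of \cite{sy} and the bias found by \cite{hcx} scale like the step-size times the mixing time. When $\gamma$ and $\epsilon$ are comparable, \cite{yki} and \cite{yk} show that averaging breaks down for the algorithms they study, whose iterates follow the current regime. Slowly switching chains have also been studied for filtering with known parameters \citep{kz} and for clustering \citep{kn}. We know of no analysis of online EM with $\gamma\gg\epsilon$.

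This paper gives such an analysis for the example used in the simulations of \cite{cappe}, a two-state chain observed in Gaussian noise, with all parameters estimated. The expectation stated above turns out to be wrong. The algorithm estimates both levels and the noise variance accurately when $\gamma\ll\sqrt\epsilon$, even though its window almost never contains a switch, and this condition cannot be weakened. We also compute the limit of the algorithm when the sojourns are of order $\gamma^{-2}$.

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:disc} explains the mechanism informally. The main theorem is in Section~\ref{sec:res}. Section~\ref{sec:app} applies it to Markov switching and to decreasing step-sizes. All proofs are in the appendix.

\section{Online EM Algorithm for a Slowly Switching Chain}\label{sec:alg}

\subsection{Model and Notations}

We observe $Y_n=\mu_\star(X_n)+\sqrt{v_\star}\,V_n$, $n\geq0$, where $X_n\in\{1,2\}$ and the $V_n$ are independent standard Gaussian variables. The separation
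\[
\Delta=|\mu_\star(2)-\mu_\star(1)|/\sqrt{v_\star}>0
\]
is fixed and need not be large. Except in Section~\ref{sec:markov}, the path $(X_n)$ is deterministic. Its $k$th switch takes place between times $m_k$ and $m_k+1$, and its sojourn lengths are $T_k=m_k-m_{k-1}$, with $m_0=0$.

The parameter is $\theta=(q,\mu,v)$, where $q$ is the transition matrix. The complete-data statistic $s(x',x,y)$ consists of the transition counts $\mathbf 1\{x'=i,x=j\}$ and the moments $\mathbf 1\{x=i\}y^d$, $d=0,1,2$. For an average $S$ of such vectors, with components $S(i,j)$ and $S_d(i)$, the M-step $\bar\theta(S)$ is
\[
q(i,j)=\frac{S(i,j)}{S(i,1)+S(i,2)},\qquad \mu(i)=\frac{S_1(i)}{S_0(i)},\qquad v=\sum_i\{S_2(i)-\mu(i)^2S_0(i)\}.
\]

\subsection{Online EM Algorithm}

The recursion below is Algorithm~2 of \cite{cappe}, which relies on the recursive smoothing of \cite{zd}. Our question is whether it retains what it has learned, so we start it from a past that has been labelled correctly.

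\begin{algorithm}\label{alg}
Choose step-sizes $\gamma_n\in(0,1)$ and let $n_2=m_2+\lceil1/\gamma_{m_2}\rceil$.
\begin{description}
\item[Initialization] Let $S_0=s(X_0,X_0,Y_0)$ and $S_n=(1-\gamma_n)S_{n-1}+\gamma_ns(X_{n-1},X_n,Y_n)$ for $1\le n\leq n_2$. Set $\hat\phi_{n_2}(x)=\mathbf 1\{x=X_{n_2}\}$, $\hat\rho_{n_2}(x)=S_{n_2}$ and $\hat\theta_{n_2}=\bar\theta(S_{n_2})$.
\item[Recursion] For $n\geq n_2$, let $\hat r_{n+1}(\cdot|x)$ be the probability proportional to $\hat\phi_n(\cdot)\hat q_n(\cdot,x)$, and set
\begin{align*}
&\hat\phi_{n+1}(x)\propto e^{-(Y_{n+1}-\hat\mu_n(x))^2/(2\hat v_n)}\sum_{x'}\hat\phi_n(x')\hat q_n(x',x),\\
&\hat\rho_{n+1}(x)=\sum_{x'}\hat r_{n+1}(x'|x)\{\gamma_{n+1}s(x',x,Y_{n+1})+(1-\gamma_{n+1})\hat\rho_n(x')\},\\
&\hat\theta_{n+1}=\bar\theta\Big(\sum_x\hat\phi_{n+1}(x)\hat\rho_{n+1}(x)\Big).
\end{align*}
\end{description}
\end{algorithm}

No labels are used after time $n_2$, and there is no projection. The algorithm is equivariant under affine changes of the observations. We therefore take $v_\star=1$ and write
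\[
\err_n=\max\{|\hat\mu_n(1)-\mu_\star(1)|,\ |\hat\mu_n(2)-\mu_\star(2)|,\ |\hat v_n-1|\}.
\]
When discussing a given switch, we name the states and choose the coordinates so that it goes from state 1, with level $0$, to state 2, with level $\Delta$.

\section{Discussion}\label{sec:disc}

This section is heuristic. Take a constant step-size $\gamma$, and suppose that state 2 was visited for $T'$ steps and has now been absent for $T$ steps. Its weight in the statistics is about $e^{-\gamma T}$. The last \emph{entry} into state 2 is older, so $\hat q(1,2)\approx\gamma e^{-\gamma(T'+T)}$. Spurious visits to state 2 receive weights proportional to $\hat q(1,2)$, which are exponentially small even in comparison with $e^{-\gamma T}$. Hence the ratio $\hat\mu(2)$ is preserved, although its numerator and denominator vanish.

The price is paid when state 2 returns. The filter needs a log-likelihood ratio of about $\gamma(T'+T)$ to change state. Meanwhile the new data are attributed to state 1, whose mean adapts to them in a time of order $1/\gamma$. The total evidence available is thus of order $1/\gamma$, and the switch is seen only if $T'+T$ is at most of order $\gamma^{-2}$. That an adaptive baseline leaves only a finite opportunity for detection is familiar in process control, where it is called forecast recovery \citep{as}.

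Two feedback effects complicate this picture. During an absence, spurious visits increase $\hat q(1,2)$, which produces more spurious visits. This is governed by random matrices close to $\left(\begin{smallmatrix}1&\gamma\\\gamma L&L\end{smallmatrix}\right)$, where $L$ is a likelihood ratio. Their Lyapunov exponent was related to fractional moments of $L$ by \cite{dh} and \cite{ggg}; we need only an upper bound, which we prove directly. During a return, the current estimate $\hat q(1,2)$ is itself made of the suspected switch. It grows with the evidence, and as a result the smoother dates the switch too late. This causes the bias found below. At the critical scale $\hat\rho_n(1)$ and $\hat\rho_n(2)$ then differ by an amount of order one, in contrast to the frozen-parameter situation of \citet[Corollary~1]{cappe}.

\section{Results on Long Sojourns}\label{sec:res}

For $p\in(0,1]$, define
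\[
\bar v(\tau)=1+\Delta^2e^{-\tau}(1-e^{-\tau}),\qquad
F_p(\tau)=\frac{\Delta^2}{2}\int_0^\tau\frac{e^{-2t}-(1-p)^2}{\bar v(t)}\,dt .
\]
This will be the rescaled evidence for state 2 when its stored mean is $p\Delta$. It increases up to $\tau_p=-\log(1-p)\in(0,\infty]$ and decreases afterwards. The substitution $y=e^{-t}$ and the symmetry $y\leftrightarrow1-y$ give
\begin{equation}\label{eq:K}
K:=F_1(\infty)=\frac{\Delta^2}{4}\int_0^1\frac{dy}{1+\Delta^2y(1-y)}=\frac{\Delta\operatorname{arsinh}(\Delta/2)}{\sqrt{4+\Delta^2}} .
\end{equation}
Given $\beta',\beta\in[0,\infty]$, call the triple $(p,\beta',\beta)$ \emph{detectable} if there are finite numbers $0\leq\delta'\leq\delta$ such that
\begin{equation}\label{eq:map}
\delta'<\tau_p,\qquad F_p(\delta')=\beta',\qquad F_1(\delta)-F_1(\delta')=\beta .
\end{equation}
They are then unique. Call every other triple \emph{undetectable}, except in the tangent case $p<1$, $\beta'=F_p(\tau_p)$, which we do not treat. Note that $(1,\beta',\beta)$ is detectable exactly when $\beta'+\beta<K$.

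\begin{assumption}\label{hyp}
The step-size is a constant $\gamma\to0$. For some $\eta\in(0,1)$ and some $T\in[\gamma^{-1-\eta},\gamma^{-1/\eta}]$, each ratio $T_k/T$ stays bounded away from $0$ and $\infty$, and $\gamma^2T_k\to\beta_k\in[0,\infty]$.
\end{assumption}

Set $p_2=1$. For $k\geq3$, as long as $(p_{k-1},\beta_{k-1},\beta_k)$ is detectable, let $\delta_k$ be the corresponding $\delta$ and set
\begin{equation}\label{eq:p}
p_k=(1+\delta_k)e^{-\delta_k}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{hyp}, fix $k\geq3$ such that $p_{k-1}$ is defined. The following statements hold with probability tending to one, with $o(1)$ terms that are uniform in $n$.
\begin{enumerate}
\item[(i)] For $n_{k-1}\leq n\leq m_k$, we have $\hat\phi_n(2)=o(1)$ and $\hat\mu_n(2)=p_{k-1}\Delta+o(1)$. Here $n_{k-1}$ is given by Algorithm~\ref{alg} if $k=3$ and by (ii) otherwise.
\item[(ii)] If $(p_{k-1},\beta_{k-1},\beta_k)$ is detectable, there is a stopping time $n_k=m_k+(\delta_k+o(1))/\gamma$ such that $\hat\phi_n(2)=o(1)$ until time $n_k-O(\log^3(1/\gamma))$, and
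\[
\hat\phi_{n_k}(2)=1-o(1),\qquad\hat\mu_{n_k}(2)=\Delta+o(1),\qquad\hat\mu_{n_k}(1)=(1-p_k)\Delta+o(1).
\]
\item[(iii)] If it is undetectable, the switch is \emph{missed}: for any fixed $\bar\tau$ and $0\leq n-m_k\leq\bar\tau/\gamma$,
\[
\hat\phi_n(2)=o(1),\qquad\hat\mu_n(2)\geq p_{k-1}\Delta-o(1),\qquad\hat\mu_n(1)=\Delta(1-e^{-\gamma(n-m_k)})+o(1).
\]
\end{enumerate}
If $\gamma^2T\to0$, then all $p_k$ equal one and $\max_{n_2\leq n\leq m_k}\err_n\to0$ in probability for every $k$.
\end{theorem}

In particular, the first unlabelled switch is detected exactly when $\lim\gamma^2(T_2+T_3)<K$. What counts is the time since the returning state was last entered, and not the time since it was left. In case (iii) both estimated means end up far from $0$, so the failure is not a relabelling of the states. For $\Delta=\sqrt2$, the separation used by \cite{cappe}, \eqref{eq:K} gives $K\approx0.38$. With a window of 100 observations, the asymptotic formula thus suggests a memory of about 3800.

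The estimate $\hat q_n$ is of no use as an estimate of the switching rates in this regime. The proof shows that between switches one off-diagonal entry is of order $\gamma$ and the other is exponentially small. The next result shows that keeping these entries bounded away from zero, as is assumed in \citet[Theorem~1]{cappe}, reduces the memory to a constant number of windows.

\begin{proposition}\label{prop:floor}
Fix $q_{\min}\in(0,1/2)$, and modify Algorithm~\ref{alg} by projecting $\hat q_n(1,2)$ and $\hat q_n(2,1)$ on $[q_{\min},1-q_{\min}]$. There are $c_\star,C_\star>0$, depending only on $\Delta$ and $q_{\min}$, with the following property. If the step-size is a constant $\gamma\to0$ and $X$ is constant on an interval of length $\lceil C_\star/\gamma\rceil$ after $n_2$, then, with probability tending to one, $\err_n>c_\star$ somewhere on that interval.
\end{proposition}

\section{Application to the Choice of Step-Sizes}\label{sec:app}

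\subsection{Markov Chain Observed in Gaussian Noise}\label{sec:markov}

\begin{corollary}\label{cor}
Let $(X_n)$ be a Markov chain, independent of the noise, that changes state with probability $\epsilon\to0$. Let the step-size be constant, with $\epsilon^{1-\eta}\leq\gamma\leq\epsilon^\eta$ for some $\eta>0$. For each $k\geq4$,
\[
\max_{n_2\leq n\leq m_k}\err_n\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\gamma^2/\epsilon\to0 .
\]
If $\gamma^2/\epsilon\to\Lambda\in(0,\infty]$, the probability that the third switch is missed tends to $(1+K/\Lambda)e^{-K/\Lambda}$.
\end{corollary}

\subsection{Decreasing Step-Sizes}

With decreasing step-sizes, the algorithm can follow infinitely many switches, even when each sojourn is as long as the whole past.

\begin{theorem}\label{thm:dec}
Let $\gamma_n=(n+1)^{-\alpha}$ with $0<\alpha<1$, and let all the ratios $m_{k+1}/m_k$, $k\geq1$, lie in a fixed compact subset of $(1,\infty)$. The following statements hold with probability tending to one as $m_1\to\infty$.
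\begin{enumerate}
\item[(i)] If $\alpha>1/2$, then $\hat\mu_n\to\mu_\star$ and $\hat v_n\to v_\star$ as $n\to\infty$.
\item[(ii)] If $\alpha<1/2$, the third switch is missed.
\end{enumerate}
\end{theorem}

The usual condition $\alpha>1/2$ appears here for an unusual reason. It is not needed to average the noise, since with observed states every $\alpha\in(0,1)$ would give consistency. It says that the barrier faced by the filter, of order $n^{1-\alpha}$, is smaller than the available evidence, of order $n^\alpha$.

\section{Conclusions}

The memory of online EM is much longer than its window. In the model studied here, a state can be recalled for a time of order $\gamma^{-2}$ after it was last entered, and \eqref{eq:map}--\eqref{eq:p} describe the algorithm on that scale. The results are asymptotic and concern two Gaussian states with a common variance. They do not address convergence from an arbitrary initial value, nor recovery after a missed switch. With three or more states, several absent states can compete for a returning level, and the corresponding limit remains to be found.

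\appendix
\section{Proofs}

Theorems~\ref{thm:main} and~\ref{thm:dec} follow by iterating Proposition~\ref{prop:cycle}, which describes one absence and one return. We drop the hats.

\subsection{One Cycle}

Let $W_0=w_0=1$, $W_n=W_{n-1}/(1-\gamma_n)$, $w_n=\gamma_nW_n=W_n-W_{n-1}$, and $R_n(x)=W_n\rho_n(x)$. For $n>n_2$, $R_n(x)$ is the mean of $\sum_{t\leq n}w_ts(x_{t-1},x_t,Y_t)$ over a label path that is drawn backwards from $x_n=x$ with the kernels $r_t$, and is the true path up to time $n_2$. We call this path the \emph{backward chain}. The \emph{mass} of a state is its moment of order zero.

In $R_n(x)$, let $u_n(x)$ be the count of $1\to2$ transitions, $d_n(x)$ that of $2\to1$ transitions, and $h_n(x)$ the vector of moments of state 2. Let $U_n$, $D_n$ and $M_n$ be the averages under $\phi_n$ of $u_n$, $d_n$ and the mass of state 2. Then $q_n(1,2)=U_n/N_n(1)$ and $q_n(2,1)=D_n/N_n(2)$, where
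\[
N_n(2)=M_n-U_n+D_n=W_n-N_n(1).
\]
Put $z_n=\phi_n(2)/\phi_n(1)$, $a_n=r_n(2|1)$ and $b_n=r_n(1|2)$. Let $L_{n+1}$ be the likelihood ratio of state 2 to state 1 for $Y_{n+1}$ under $\theta_n$. Writing $q_{ij}=q_n(i,j)$ and $\Gamma=q_{11}+z_nq_{21}$, we have
\begin{align}
&z_{n+1}=\frac{L_{n+1}(q_{12}+z_nq_{22})}{\Gamma},\qquad a_{n+1}=\frac{z_nq_{21}}{\Gamma},\qquad b_{n+1}=\frac{q_{12}}{q_{12}+z_nq_{22}},\label{eq:z}\\
&(1-b_{n+1})z_{n+1}=L_{n+1}z_nq_{22}/\Gamma .\label{eq:zb}
\end{align}
With $a,b,w,Y$ taken at time $n+1$,
\begin{align}
&u_{n+1}(1)=(1-a)u_n(1)+au_n(2),&&u_{n+1}(2)=(1-b)u_n(2)+b\{u_n(1)+w\},\label{eq:u}\\
&d_{n+1}(1)=(1-a)d_n(1)+a\{d_n(2)+w\},&&d_{n+1}(2)=(1-b)d_n(2)+bd_n(1),\label{eq:d}\\
&h_{n+1}(1)=(1-a)h_n(1)+ah_n(2).\label{eq:h}
\end{align}
Let $\F_n$ be generated by the observations up to time $n$, and let $\Delta_i=\mu_\star(X_{n+1})-\mu_n(i)$. Then $\log L_{n+1}=\lambda_{n+1}+\xi_{n+1}V_{n+1}$, where
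\begin{equation}\label{eq:L}
\xi_{n+1}=\frac{\Delta_1-\Delta_2}{v_n},\quad\lambda_{n+1}=\frac{\Delta_1^2-\Delta_2^2}{2v_n},\quad
\log\E[L_{n+1}^\vartheta|\F_n]=\frac{\vartheta\xi_{n+1}}{2}(\Delta_1+\Delta_2+\vartheta\xi_{n+1}).
\end{equation}

With $J_n=\log^3(1/\gamma_n)$, say that the algorithm is \emph{locked on state 1} at time $n$ if
\begin{enumerate}
\item[(L1)] $z_nW_n\leq e^{-J_n}M_n$, $u_n(2)\leq w_n$ and $W_n-M_n\geq J_nw_n$;
\item[(L2)] $\gamma_n/2\leq q_n(2,1)\leq2\gamma_n$;
\item[(L3)] $0<\mu_n(2)\leq\Delta+\gamma_n^{1/3}$, $|\mu_n(1)|\leq\mu_n(2)/20$, $v_n\geq19/20$ and $\sum_{t\leq n}w_tY_t^2\leq(2+\Delta^2)W_n$.
\end{enumerate}
Locking on state 2 is defined by exchanging the states and replacing $y$ by $\Delta-y$.

\begin{proposition}\label{prop:cycle}
Consider a sequence of runs, each conditioned on its past up to a time $n_-$ at which the true state is 1 and the algorithm is locked on it. Let $m$ be the next switching time, with $\gamma:=\gamma_m\to0$. Write $U,D,M$ for the values at time $n_-$, and assume the following.
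\begin{enumerate}
\item[(a)] $\gamma_{n_-}=O(\gamma)$, and $0\leq1/\gamma_{n+1}-1/\gamma_n=o(1)$ uniformly in $n\geq n_-$.
\item[(b)] For some $G\in[\gamma^{-\eta},\gamma^{-1/\eta}]$, both $\log(M/U)$ and $\log(W_m/M)$ are of exact order $G$, while $m-n_-$ and the sojourn that follows $m$ are of exact order $G/\gamma$.
\item[(c)] $\mu_{n_-}(2)\to p\Delta$ with $p>0$, $\gamma\log(M/U)\to\beta'$ and $\gamma\log(W_m/M)\to\beta$.
\end{enumerate}
For small $\gamma$, the following holds with probability at least $1-\gamma^{1/5}$, with deterministic bounds on the error terms. Statements (i)--(iii) of Theorem~\ref{thm:main} hold for the triple $(p,\beta',\beta)$, with times $n_-,m,n_+$ in place of $n_{k-1},m_k,n_k$. In the detectable case the algorithm is locked on state 2 at time $n_+$, and after exchanging the states the new values of $M$ and $U$ satisfy
\begin{equation}\label{eq:next}
M_+=W_m\{e^\delta/(1+\delta)+o(1)\},\qquad\log U_+=\log M+o(G).
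\end{equation}
If $\beta=0$, then $\err_{n_+}=o(1)$ and $\err_n\leq\err_{n_-}+\err_{n_-}^2+o(1)$ on $[n_-,n_+]$.
\end{proposition}

The proof takes up the next three subsections. Put $\ell=\log(1/\gamma)$, $J=\lceil\ell^3\rceil$ and $\tau_n=\gamma(n-m)$. The letters $c,C$ denote positive constants, and \emph{negligible} means $O(\gamma^j)$ for every $j$. All times lie in $[n_-,m+\bar\tau/\gamma]$, with $\bar\tau$ fixed and large. This interval has polynomial length, so a sum of negligible terms over it is negligible. Every power of $\ell$ is $o(G)$. By (a), $w_n/w_{n+1}=1-\gamma_n(1+o(1))$, and $\gamma_n\sim\gamma$ and $W_n\sim W_me^{\tau_n}$ for bounded $\tau_n$.

Let $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\leq2\Delta\}$, which is predictable. By Chernoff bounds and a union bound, outside an event of negligible probability we have, for all $t<n$,
\[
\Big|\sum_{t<j\leq n}V_j\Big|+\Big|\sum_{t<j\leq n}\bar\xi_jV_j\Big|\leq\ell\sqrt{n-t},\qquad\Big|\sum_{t<j\leq n}(V_j^2-1)\Big|\leq\ell^2\sqrt{n-t}.
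\]
We work on this event, and all supermartingales are stopped when one of these inequalities first fails. Summation by parts on blocks of length $1/\gamma$ gives
\begin{equation}\label{eq:noise}
\Big|\sum_{t<j\leq n}w_jV_j\Big|\leq C\ell w_n\min(n-t,1/\gamma)^{1/2},\qquad\sum_{t<j\leq n}w_j(V_j^2-1)=o(W_n).
\end{equation}
In particular all components of $R_n(x)$ are $O(W_n)$. Moreover, if $|\xi_j|\leq2\Delta$ and $\pm\lambda_j\geq c$ on $(t,n]$, with a fixed sign, then
\begin{equation}\label{eq:walk}
\pm\sum_{t<j\leq n}\log L_j\geq c(n-t)/2-C\ell^2 .
\end{equation}

\subsection{The Absence}\label{sec:abs}

Let $\nu$ be the first time $n\geq n_-$ at which $z_nW_n$ or $U_n$ exceeds $e^{-J/2}M$. By (L2), $D$ is of exact order $\gamma M$.

\paragraph{The estimates before $\nu$.} We claim that for $n<\nu$, the statistic $\sum_x\phi_n(x)R_n(x)$ and $R_n(1)$ both equal
\begin{equation}\label{eq:frozen}
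\sum_x\phi_{n_-}(x)R_{n_-}(x)+\sum_{n_-<t\leq n}w_ts(1,1,Y_t),
\end{equation}
up to a negligible multiple of $M$. Indeed, as long as $q_t(1,1)\geq1/2$ we have $a_{t+1}\leq2z_t$, so the error is $O(\sum_{t\leq n}z_tW_t)$. In turn, \eqref{eq:frozen} and (L1) imply that $N_n(1)$ and the mass of state 1 are at least $cw_n/\kappa_n$, where
\[
\kappa_n=1/\min(J+n-n_-,1/\gamma).
\]
Hence $q_n(1,2)$ is negligible, and the claim follows by induction. It shows that $\mu_n(2)=p\Delta+o(1)$ and $c\gamma\leq q_n(2,1)\leq C\gamma$. Since $u_n(1)\leq2U_n\leq w_n$, \eqref{eq:u} also gives $u_n(2)\leq2w_n$.

Set $A_n=u_n(1)$ and $B_n=z_nu_n(2)$, so that $U_n=(A_n+B_n)/(1+z_n)$. By \eqref{eq:z} and \eqref{eq:u},
\[
A_{n+1}=(q_{11}A_n+q_{21}B_n)/\Gamma,\qquad B_{n+1}=L_{n+1}\{q_{22}B_n+q_{12}(A_n+w_{n+1})\}/\Gamma .
\]
As $q_{12}\leq(A_n+B_n)/N_n(1)$, we get for $n<\nu$
\begin{equation}\label{eq:AB}
A_{n+1}\leq A_n+C\gamma B_n,\qquad B_{n+1}\leq L_{n+1}\{(1+C\kappa_n)B_n+C\kappa_nA_n\}.
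\end{equation}
Also $A_{t+1}\geq c\gamma U_t$ and $A_{t+1}\geq(1-a_{t+1})A_t$, so
\begin{equation}\label{eq:mono}
U_n\geq c\gamma U_t\qquad(n_-\leq t\leq n<\nu).
\end{equation}
So far we have not used $n\leq m$. We assume it in the rest of this subsection.

By \eqref{eq:noise} and \eqref{eq:frozen}, $|\mu_n(1)|\leq|\mu_{n_-}(1)|+C\ell/\sqrt J$. Up to a negligible multiple of $W_n$, the increment $W_nv_n-W_{n_-}v_{n_-}$ is the minimum over $y$ of
\[
(W_{n_-}-M)(\mu_{n_-}(1)-y)^2+\sum_{n_-<t\leq n}w_t(V_t-y)^2 .
\]
Using \eqref{eq:noise}, and taking $y=0$ for the upper bound, we obtain
\begin{equation}\label{eq:v}
\min(v_{n_-},1)-o(1)\leq v_n\leq\max(v_{n_-}+\mu_{n_-}(1)^2,1)+o(1).
\end{equation}
Since $\frac{19}{20}>\frac34\cdot\frac{21}{19}$, (L3) and \eqref{eq:L} now give $|\xi_{n+1}|\leq2\Delta$, $\lambda_{n+1}\leq-c$ and $\E[L_{n+1}^{3/4}|\F_n]\leq1-c$.

\paragraph{The entry count grows slowly.} Let $\Phi_n=A_n^{3/4}+C_1(\gamma B_n)^{3/4}$. If $C_1$ is large, \eqref{eq:AB} and the subadditivity of $x^{3/4}$ give
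\[
\E[\Phi_{n+1}|\F_n]\leq\{1+C(\gamma\kappa_n)^{3/4}\}\Phi_n\qquad(n<\nu\wedge m).
\]
We have $\sum_{n<m}(\gamma\kappa_n)^{3/4}=O(\gamma^{1/2}G)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\ell^2}$,
\begin{equation}\label{eq:U}
U_n\leq U\exp\{C\ell^2+C\gamma^{1/2}G\}=Ue^{o(G)}\qquad(n\leq\nu\wedge m).
\end{equation}
Next, \eqref{eq:z} gives $z_{n+1}W_{n+1}\leq(1+C\gamma)L_{n+1}(z_nW_n+U_n/\gamma)$. With \eqref{eq:walk} and \eqref{eq:mono}, it follows that
\begin{equation}\label{eq:zW}
z_nW_n\leq e^{C\ell^2}\{e^{-c(n-n_-)}z_{n_-}W_{n_-}+U_{n-1}\}\qquad(n_-<n\leq\nu\wedge m).
\end{equation}
By (L1), (b), \eqref{eq:U} and \eqref{eq:zW}, we have $\nu>m$. This proves statement (i), and the bound on $\err_n$ up to time $m$.

\paragraph{The state at time $m$.} For $n\in[m-J,m]$, the first term of \eqref{eq:zW} is dominated by the second, because $n-n_-\geq cG/\gamma$. Thus $z_nW_n\leq e^{C\ell^2}U_{m-1}$ for these $n$. Conversely $z_m\geq L_mq_{m-1}(1,2)/2\geq e^{-C\ell}U_{m-1}/W_m$, and $A_m\leq CU_{m-1}$. Therefore
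\begin{equation}\label{eq:atm}
\log(z_mW_m)=\log U+o(G),\qquad u_m(1)\leq e^{C\ell}z_mW_m .
\end{equation}
By \eqref{eq:zb} and \eqref{eq:walk}, the backward chain started from $x_m=2$ stays in state 2 down to time $t$ with probability
\begin{equation}\label{eq:stay}
\prod_{t<j\leq m}(1-b_j)\leq\frac{z_t}{z_m}e^{C\ell^2-c(m-t)}.
\end{equation}
This is negligible for $t=m-J$, whence $u_m(2)\sim w_m$. For $t=n_-$ it is at most $e^{-cG/\gamma}$. By \eqref{eq:d}, $d_m(2)$ is an average of the values $d_t(1)\sim D$ and of $d_{n_-}(2)\leq W_{n_-}\leq e^{CG}D$, and the weight of the latter is this last probability. Hence
\begin{equation}\label{eq:dm}
d_m(1)\sim d_m(2)\sim D .
\end{equation}

\subsection{The Return}\label{sec:ret}

Suppose that $F_p(\delta')=\beta'$ for some $\delta'<\tau_p$, and fix $\delta''\in(\delta',\tau_p)$. Take $\bar\tau$ larger than $\delta''$, and larger than $\delta$ when $\delta$ exists. Let $H=\bar\tau/\gamma$ if $\beta>0$, and $H=C_2G$ with $C_2$ large if $\beta=0$. In both cases $H$ is of exact order $G$ and $H=O(1/\gamma)$. Define $n'$, $n''$ and $n_+$ as the first times after $m$ at which, respectively,
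\[
z_nW_m\geq e^JM,\qquad z_n\geq e^{-J},\qquad z_n\geq e^{2J}.
\]
We prove by induction that the following holds for $m\leq t\leq n_+\wedge(m+H)$:
\begin{equation}\label{eq:P}
\begin{aligned}
&q_t(1,2)\leq\gamma\ell,\qquad q_t(2,1)\leq\gamma\ell,\qquad z_tq_t(2,1)\leq e^{-J},\\
&|\xi_{t+1}|\leq2\Delta,\qquad c_0\leq\lambda_{t+1}\leq\Delta^2,\qquad\E[L_{t+1}^{-3/4}|\F_t]\leq1-c_0 .
\end{aligned}
\end{equation}
The constant $c_0$ is chosen in Step~6. It depends only on $\Delta,p,\delta''$ and $\bar\tau$, so the other constants may depend on it. Assume \eqref{eq:P} for $m\leq t<n$, where $m\le n\leq n_+\wedge(m+H)$.

\paragraph{Step 1: paths with one switch.} All the $a_t$ with $n_-<t\leq n$ are negligible, and so is $W_{n_-}/W_m$. Together with \eqref{eq:stay}, this gives the following description for $m\leq t\leq n$, up to negligible multiples of $W_m$. The vector $R_t(1)$ is the statistic of the constant path 1. The vector $R_t(2)$ is the mean statistic of a path that equals 1 before a random time $\sigma\in(m-J,t]$ and equals 2 from $\sigma$ on. In particular $N_t(1)\geq W_m/2$, $u_t(1)/W_m$ is negligible, $u_t(2)\leq2w_t$, and $q_t(1,2)\leq C\gamma$.

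\paragraph{Step 2: the filter odds.} By \eqref{eq:zb}, for $m<t\leq n$,
\begin{equation}\label{eq:inc}
\log(z_t/z_{t-1})=\log L_t-\log(1-b_t)+O(\gamma\ell).
\end{equation}
With \eqref{eq:walk}, this gives
\begin{equation}\label{eq:up}
z_t\geq z_je^{c(t-j)-C\ell^2}\qquad(m\leq j\leq t\leq n),
\end{equation}
where $c$ depends only on $c_0$. Let $\zeta_t=u_t(1)/(z_tW_m)$. For $t<n$,
\begin{equation}\label{eq:b}
\frac{b_{t+1}}{1-b_{t+1}}=\frac{\zeta_tW_m+u_t(2)}{(1+z_t)N_t(1)q_t(2,2)}\leq C(\zeta_t+\gamma).
\end{equation}
By \eqref{eq:u}, \eqref{eq:atm} and the bound $a_{j+1}\leq2\gamma\ell z_j$,
\[
\zeta_t\leq e^{C\ell}\frac{z_m}{z_t}+C\gamma^2\ell\sum_{m\leq j<t}\frac{z_j}{z_t}.
\]
By \eqref{eq:up}, $\zeta_t\leq e^{C\ell^2}$, and the first term is negligible for $t\geq m+J$. Let $\Xi$ be the sum of the second terms over those $t\leq m+H$ for which \eqref{eq:P} holds on $[m,t)$. By \eqref{eq:inc} and successive conditioning, the expectation of $(z_j/z_t)^{3/4}$ on that event is at most $(1-c_0/2)^{t-j}$. Thus
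\[
\E[\Xi^{3/4}]\leq C(\gamma^2\ell)^{3/4}H\leq C\ell\gamma^{1/2},
\]
and $\Xi\leq\gamma^{1/3}$ outside a single event of probability at most $C\ell\gamma^{1/4}$, which we discard. Consequently
\begin{equation}\label{eq:zeta}
\sum_{m+J\leq t<n}\zeta_t=o(1),\qquad\prod_{m+J<t\leq n}(1-b_t)\geq c .
\end{equation}
The terms $-\log(1-b_t)$ with $m<t\leq m+J$ have a sum of at most $CJ\ell^2$. Summing \eqref{eq:inc} and using \eqref{eq:atm}, we obtain
\begin{equation}\label{eq:logz}
\log(z_tW_m)=\log U+\sum_{m<j\leq t}\lambda_j+o(G)\qquad(m\le t\leq n).
\end{equation}
In particular, for a small enough $c$,
\begin{equation}\label{eq:early}
z_tW_m\leq e^{-cG}M\qquad(m\le t\leq n\wedge(m+cG)).
\end{equation}

\paragraph{Step 3: the mean of state 2.} Let $m+J^2\leq t\leq n$. By \eqref{eq:zeta}, $\sigma\leq m+J$ has probability at least $c$. So the mass of state 2 in $R_t(2)$, and its count of $2\to2$ transitions, are at least $cw_m(t-m)$. For every $\sigma\in(m-J,t]$, \eqref{eq:noise} gives
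\[
\Big|\sum_{j=\sigma}^tw_j(Y_j-\Delta)\Big|\leq Cw_m(J+\ell\sqrt{t-m}).
\]
Hence the mean associated with $h_t(2)$ is $\Delta+o(1)$.

Now $\mu_n(2)$ is the mean associated with $h_n(1)+z_nh_n(2)$. By \eqref{eq:h}, this vector is a nonnegative combination of $h_m(1)$, with coefficient $1-o(1)$, and of the $h_t(2)$, with coefficient at most $z_t$ for $m\le t<n$ and equal to $z_n$ for $t=n$. The vector $h_m(1)$ has mass $M(1+o(1))$ and mean $p\Delta+o(1)$. By \eqref{eq:early}, the terms with $t<m+J^2$ are negligible multiples of $M$. Therefore
\begin{equation}\label{eq:mu2}
p\Delta-o(1)\leq\mu_n(2)\leq\Delta+o(1).
\end{equation}
If $z_tW_m\leq e^{-J}M$ on $[m,n]$, then $\mu_n(2)=p\Delta+o(1)$. If $n\geq n'$, then $z_nW_m\geq e^{J/2}M$ by \eqref{eq:up}, and so $\mu_n(2)=\Delta+o(1)$.

\paragraph{Step 4: the exit probability.} The count of $2\to2$ transitions in $R_t(1)$ is at least $M/2$, since the $a_j$ are negligible. With Step~3, this gives
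\[
N_t(2)\geq c\phi_t(1)M+c\phi_t(2)w_m(t-m)\mathbf 1\{t\geq m+J^2\}.
\]
Let $\bar d_t=\max_xd_t(x)$. By \eqref{eq:z} and \eqref{eq:d},
\[
\bar d_{t+1}\leq\bar d_t+a_{t+1}w_{t+1}\leq\bar d_t\{1+Cz_tw_m/N_t(2)\}.
\]
For $t<n''$, the ratio $z_tw_m/N_t(2)$ is negligible when $t\leq m+cG$, by \eqref{eq:early}, and is at most $C/G$ afterwards. Since $H=O(G)$, \eqref{eq:dm} gives $\bar d_t\leq CD$ up to time $n\wedge n''$. If $n<n''$, it follows that $q_n(2,1)\leq C\gamma$ and $z_nq_n(2,1)\leq e^{-J}$.

If $n\geq n''$, then \eqref{eq:inc}, \eqref{eq:up} and \eqref{eq:zeta} show that $n-n''\leq CJ$ and that $e^{-2J}\leq z_t\leq e^{3J}$ on $[n'',n]$. On this interval $N_t(2)\geq ce^{-2J}w_m$, so each step multiplies $\bar d_t$ by at most $e^{CJ}$. Thus $\bar d_n\leq e^{CJ^2}D$ and
\[
q_n(2,1)\leq e^{CJ^2}M/W_m\leq e^{-cG}.
\]
In both cases the first line of \eqref{eq:P} holds at time $n$. As $\min_xd_t(x)$ is nondecreasing by \eqref{eq:d}, we also have
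\begin{equation}\label{eq:D}
D/2\leq d_n(x)\leq e^{CJ^2}D\qquad(x=1,2).
\end{equation}

\paragraph{Step 5: the mean of state 1 and the variance.} For $t\in[m-J,n]$, the weighted mean of all observations up to time $t$ is $\Delta(1-W_m/W_t)^++O(\ell\sqrt\gamma)$. Their weighted variance at time $n$ is $\bar v(\tau_n)+o(1)$, and it bounds $v_n$ from above. By Step~1, $\mu_n(1)$ is a convex combination of these weighted means, up to a negligible error. Along each path of Step~1, $\mu_\star(X_t)-\mu_n(x_t)$ is bounded and is constant on each of at most three intervals after $n_-$. So \eqref{eq:noise} gives $\sum_tw_t(Y_t-\mu_n(x_t))^2\geq(1-o(1))W_n$. Hence
\begin{equation}\label{eq:mu1}
-C\ell\sqrt\gamma\leq\mu_n(1)\leq\Delta(1-e^{-\tau_n})+o(1),\qquad1-o(1)\leq v_n\leq\bar v(\tau_n)+o(1).
\end{equation}
If $n<n''$, then $\phi_n(2)$ is negligible and both upper bounds are equalities.

\paragraph{Step 6: end of the induction.} By \eqref{eq:mu2} and \eqref{eq:mu1}, $\Delta_1\leq\Delta+o(1)$, $\Delta_2\geq-o(1)$ and $v_n\geq1-o(1)$. Moreover, $\Delta_1-\Delta_2$ is at least $\Delta(e^{-\delta''}-1+p)-o(1)$ if $\tau_n\leq\delta''$, and at least $\Delta e^{-\bar\tau}-o(1)$ if $n\geq n'$. In either case
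\[
\Delta_1+\Delta_2-\tfrac34\xi_{n+1}\geq\tfrac14(\Delta_1-\Delta_2)-o(1),
\]
and \eqref{eq:L} gives the second line of \eqref{eq:P}, with $c_0$ depending only on $\Delta,p,\delta''$ and $\bar\tau$.

It remains to show that $\tau_n>\delta''$ implies $n\geq n'$. This situation arises only when $\beta>0$. Until $z_tW_m$ first exceeds $e^{-J}M$, Steps~3 and~5 give $\lambda_t=F_p'(\tau_t)+o(1)$, and \eqref{eq:logz} reads
\[
\gamma\log(z_tW_m/M)=F_p(\tau_t)-\beta'+o(1).
\]
This level is therefore reached at $\tau_t=\delta'+o(1)$. By \eqref{eq:up}, $n'$ follows within $CJ$ steps. This completes the induction.

\paragraph{Step 7: the detection time.} If $\beta=0$, then \eqref{eq:up} and $z_m\geq e^{-CG}$ give $n_+\leq m+C_2G$ for $C_2$ large. Hence $\tau_{n_+}\to0=\delta$.

If $\beta>0$, then $\tau_{n'}\to\delta'$. Between $n'$ and $n''$, Steps~3 and~5 give $\lambda_t=F_1'(\tau_t)+o(1)$, so
\[
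\gamma\log z_t=F_1(\tau_t)-F_1(\delta')-\beta+o(1).
\]
In the undetectable case the right-hand side stays below a negative constant on the horizon. Then $n''$ is not reached, and \eqref{eq:mu2} and Step~5 give statement (iii). In the detectable case $\tau_{n''}\to\delta$ and $n_+\leq n''+CJ$.

\paragraph{Step 8: the bias.} Assume that the triple is detectable, and let $f_t=u_t(2)/w_t\in[0,2]$. By Step~1, $f_{m+J}=1+o(1)$. For $m+J\leq t<n''$ we have $N_t(1)\sim W_t$, so \eqref{eq:b} gives $b_{t+1}=\gamma f_t+o(\gamma)+O(\zeta_t)$. Substituting in \eqref{eq:u},
\[
f_{t+1}-f_t=-\gamma f_t+b_{t+1}(1-f_t)+o(\gamma)=-\gamma f_t^2+o(\gamma)+O(\zeta_t).
\]
By \eqref{eq:zeta} and Gronwall's lemma, $f_t=(1+\tau_t)^{-1}+o(1)$ up to time $n''$. This remains true at $n_+$, since the $b_t$ over the last $O(J)$ steps have sum $o(1)$.

At time $n_+$ the weight $\phi_{n_+}(1)$ is negligible, so the statistics are those of $R_{n_+}(2)$, up to negligible multiples of $W_m$. By Step~1, the mass of state 1 is the mean of $W_{\sigma-1}$, while $u_{n_+}(2)$ is the mean of $w_\sigma\sim\gamma W_{\sigma-1}$. Thus
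\[
M_+\sim f_{n_+}W_{n_+}\sim W_m\frac{e^\delta}{1+\delta},\qquad q_{n_+}(1,2)\sim\gamma .
\]
For every $\sigma\in(m-J,n_+]$, we have $\sum_{t<\sigma}w_t(\Delta-Y_t)\sim\Delta W_m$. Dividing by the mass gives
\[
\Delta-\mu_{n_+}(1)=\Delta(1+\delta)e^{-\delta}+o(1),
\]
which completes statement (ii). Since $U_+=D_{n_+}$, \eqref{eq:D} completes \eqref{eq:next}.

We now check the lock on state 2. The three parts of (L1) follow, in order, from $z_{n_+}\geq e^{2J}$, from \eqref{eq:D}, and from Step~3 with $n_+-m\geq cG$. We have just proved (L2). Condition (L3) follows from the last display, $\mu_{n_+}(2)=\Delta+o(1)$, \eqref{eq:mu1} and \eqref{eq:noise}. Finally, if $\beta=0$ then $\tau_n=o(1)$ throughout, and Steps~3 and~5 give the bounds on $\err_n$.

\subsection{A Return with Insufficient Evidence}

The remaining case is that $F_p(\tau)<\beta'$ for every finite $\tau$. Then $\beta'>0$, so $G\geq c/\gamma$. Let $\nu>m$ be as in Section~\ref{sec:abs}. For $m\leq n<\nu$, \eqref{eq:frozen} and \eqref{eq:noise} give
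\[
\mu_n(2)=p\Delta+o(1),\qquad\mu_n(1)=\Delta(1-e^{-\tau_n})+o(1),\qquad v_n=\bar v(\tau_n)+o(1).
\]
Hence $\xi_{n+1}$ is bounded and $\lambda_{n+1}=F_p'(\tau_n)+o(1)$. Also \eqref{eq:AB} holds with $\kappa_n=\gamma$. Take $\vartheta=\ell^{-1/2}$ and $\Psi_n=A_n^\vartheta+B_n^\vartheta$. By subadditivity and \eqref{eq:L},
\[
\E[\Psi_{n+1}|\F_n]\leq(1+C\gamma^\vartheta)\exp(\vartheta\lambda_{n+1}^++C\vartheta^2)\Psi_n .
\]
Both $\vartheta$ and $\gamma^\vartheta/\vartheta$ tend to zero. The maximal inequality shows that, with probability at least $1-e^{-\ell^2}$, for $m\leq n\leq\nu\wedge(m+\bar\tau/\gamma)$,
\[
\log(A_n+B_n)\leq\log U+\gamma^{-1}\max_{[0,\bar\tau]}F_p+o(G)\leq\log M-cG .
\]
By \eqref{eq:u}, $u_n(2)\geq\min(u_m(2),w_m)\geq w_m/2$, so $z_nW_n\leq CB_n/\gamma$. Thus $\nu$ is not reached on the horizon, which proves statement (iii). The discarded events have total probability at most $C\ell\gamma^{1/4}\leq\gamma^{1/5}$, and Proposition~\ref{prop:cycle} is proved.\qed

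\subsection{Proofs of the Main Results}

Proposition~\ref{prop:cycle} holds along every sequence of pasts that satisfies its assumptions. It is therefore uniform over any family of pasts that satisfies them uniformly, as one sees by extracting a violating subsequence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G=\gamma T$. At time $n_2$ we have $z=0$, $U=w_{m_1+1}$, $D=w_{m_2+1}$ and $M=W_{m_2}-W_{m_1}$. With probability tending to one, both means are within $O(\ell\sqrt\gamma)$ of their true values and $v_{n_2}=1+o(1)$, so the algorithm is locked. Thus for $k=3$ it is locked at a time $n_{k-1}=m_{k-1}+O(1/\gamma)$, with
\[
\log M=\log W_{m_{k-1}}+o(G),\qquad\log U=\log W_{m_{k-2}}+o(G),\qquad\mu(2)=p_{k-1}\Delta+o(1).
\]
Since $\log(W_{m_k}/W_{m_{k-1}})\sim\gamma T_k$, Proposition~\ref{prop:cycle} applies with the triple $(p_{k-1},\beta_{k-1},\beta_k)$. In the detectable case it reproduces these properties for $k+1$. The theorem follows by induction.
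\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Couple the chains so that the $\epsilon T_k$ converge almost surely to independent standard exponential variables $e_k$, and condition on the chain. If $\gamma^2/\epsilon\to\Lambda\in[0,\infty]$, Assumption~\ref{hyp} holds with $T=1/\epsilon$ and $\beta_k=\Lambda e_k$. If $\Lambda=0$, the error tends to zero. If $\Lambda>0$, the third switch is missed when $\Lambda(e_2+e_3)\geq K$, and this event has the stated probability. Otherwise the switch leaves the error $(1-p_3)\Delta>0$. In neither case does the error tend to zero. The general case follows by taking subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
At the $k$th switch take $G=m_k^{1-\alpha}$, so that $\gamma G\sim m_k^{1-2\alpha}$. Say that cycle $k$ is \emph{ready} if the algorithm is locked at a time $n_{k-1}\in(m_{k-1},m_{k-1}+2/\gamma_{m_{k-1}}]$, with $\mu(2)\geq\Delta/2$ and
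\[
\tfrac12\leq M/W_{m_{k-1}}\leq2,\qquad|\log(U/W_{m_{k-2}})|\leq\tfrac12\log(W_{m_{k-1}}/W_{m_{k-2}}).
\]
As in the previous proofs, cycle 3 is ready with probability tending to one. Readiness implies (a) and (b) with constants that do not depend on $k$, and (c) holds along subsequences. If $\alpha<1/2$, then $\beta'=\infty$, which gives (ii).

If $\alpha>1/2$, then $\beta'=\beta=\delta=0$. By uniformity there is a function $\omega(\gamma)\to0$ with the following property for $m_1$ large. Given that cycle $k$ is ready, with probability at least $1-\gamma_{m_k}^{1/5}$ cycle $k+1$ is ready and
\[
\err_{n_k}\leq\omega(\gamma_{m_k}),\qquad\max_{n_{k-1}\leq n\leq n_k}\err_n\leq\err_{n_{k-1}}+\err_{n_{k-1}}^2+\omega(\gamma_{m_k}).
\]
The $m_k$ grow geometrically, so $\sum_k\gamma_{m_k}^{1/5}\to0$ as $m_1\to\infty$. This gives (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
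Let the interval be $[t_0,n]$, with true level $0$, and suppose that $\err_t\leq c_\star\le1/2$ throughout it. Let $\pi_t$ be the probability that $x_t=2$ for the backward chain started from $\phi_n$. For $t>t_0$, the forward-backward decomposition gives $\pi_t=\Omega_tL_t/(1+\Omega_tL_t)$. Here $\Omega_t$ is the product of the predictive odds and the ratio of backward likelihoods, so it lies in $I=[q_{\min}^2,q_{\min}^{-2}]$.

The same formula holds for every earlier terminal time. By the law of large numbers, with probability tending to one, $N_t(i)\geq cW_t$ for $i=1,2$ and $t_0+1/\gamma\leq t\leq n$. Also $|1-a_t-b_t|\leq1-q_{\min}^2$, so for these $t$ the transition counts in $R_t(1)$ and $R_t(2)$ differ by $O(w_t)$. Hence $q_{t+1}-q_t=O(\gamma)$.

Fix $j\ge1$. Define $\tilde\Omega_t\in I$ like $\Omega_t$, but compute the backward ratio from $Y_{t+1},\dots,Y_{t+j}$ only, under the parameter $(q_{t-1},\mu_\star,1)$. Let $L_\star(y)=e^{\Delta y-\Delta^2/2}$ and $\tilde\pi_t=\tilde\Omega_tL_\star(Y_t)/(1+\tilde\Omega_tL_\star(Y_t))$. The backward recursion contracts log-ratios by a factor $\varrho<1$ that depends only on $q_{\min}$. So, for $t_1:=t_0+\lceil2/\gamma\rceil\leq t\leq n-j$,
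\begin{equation}\label{eq:pi}
|\pi_t-\tilde\pi_t|\leq C\varrho^j+C(c_\star+j\gamma)\sum_{i=0}^j(1+|Y_{t+i}|).
\end{equation}
Given $\F_{t-1}$, $\tilde\Omega_t$ is independent of $Y_t$. For fixed $\Omega\in I$ and a standard Gaussian $V$, a change of measure gives
\[
\E\left[\frac{(\Delta-V)\Omega L_\star(V)}{1+\Omega L_\star(V)}\right]=\Omega\,\E\left[\frac{-V}{1+\Omega L_\star(\Delta+V)}\right]\geq c_1>0,
\]
because the last expectation is the covariance of two strictly decreasing functions of $V$, and $I$ is compact. Splitting the sum into $j+1$ martingales, we get
\[
\sum_{t=t_1}^{n-j}w_t\tilde\pi_t(\Delta-Y_t)\geq c_1(W_{n-j}-W_{t_1})-o(W_n)
\]
with probability tending to one. By \eqref{eq:pi}, replacing $\tilde\pi_t$ by $\pi_t$ costs at most $\{C\varrho^j+Cjc_\star+o(1)\}W_n$. The terms with $t<t_1$ contribute $O(W_{t_1})=O(e^{-C_\star}W_n)$, and the last $j$ terms contribute $o(W_n)$. But the M-step gives
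\[
\sum_{t\leq n}w_t\pi_t(\Delta-Y_t)=M_n(\Delta-\mu_n(2))\leq c_\star W_n .
\]
This is a contradiction if $j$ and $C_\star$ are chosen large and $c_\star$ is then chosen small.
\end{proof}

\end{document}
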